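\documentclass[11pt,oneside,article]{memoir}
\settypeblocksize{*}{35pc}{*}
\setlrmargins{*}{*}{1}
\setulmarginsandblock{1in}{1in}{*}
\checkandfixthelayout

\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{nosep}
\setsecnumdepth{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\nn}{\mathbb{N}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\yon}{\mathsf{y}}
\newcommand{\polytree}{\mathbf{PolyTr}}
\newcommand{\tp}{\mathtt{p}}
\newcommand{\tq}{\mathtt{q}}
\newcommand{\tw}{\mathtt{w}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\br}[1]{\langle #1\rangle}
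\newcommand{\casc}{\mathcal{C}}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\src}{src}
\DeclareMathOperator{\tgt}{tgt}

\begin{document}

\title{Implementing one evolving interface with many copies of another}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spivak's polynomial trees model interfaces that change in response to the signals crossing them, and their tensor product places several interfaces side by side. How many copies of an evolving interface $\tp$ are needed to implement $n$ copies of another, $\tq$, with no loss, no delay, and no time limit? In other words, when is $\tq^{\otimes n}$ a retract of $\tp^{\otimes m}$?

We answer this asymptotically for finite-state trees that never terminate. The \emph{cascade entropies} are the invariants generated from zero by nonnegative linear combinations and one log-sum-exp operator. We prove that $\tq^{\otimes n}$ is a retract of $\tp^{\otimes n}$ together with $o(n)$ one-bit wires if and only if no cascade entropy is larger on $\tq$ than on $\tp$. In that case $O(\log n)$ wires suffice for all time, and this order is optimal. It follows that every additive monotone invariant is a limit of cascade entropies, and we obtain a formula for the exchange rate whenever copies of $\tp$ can implement a wire. The rate can be computed to any precision, yet it is undecidable whether it equals $1$.
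\end{abstract}

\chapter{Introduction}

A population can offer a steadier interface than any of its members. Neurons that must rest after firing can take turns, and a tissue can go on signaling while its cells differentiate. For a small example, take a transceiver that sends a bit and then receives a bit in each round, but is mute for one round whenever it receives a $1$. Two of these can act as an ordinary two-way wire: one does the talking and the other the listening. With coordination, a large array gets by on about $1.294$ transceivers per wire, and no array does better (Example~\ref{ex.transceiver}).

Interfaces of this kind were formalized by Spivak \cite{spivak2026} as \emph{polynomial trees}. They form a monoidal category $\polytree$, in which a map $\tp^{\otimes m}\to\tq$ is read as an implementation of $\tq$ by $m$ copies of $\tp$; one example given there builds an organ from three stem cells. It is natural to ask how many cells an organ needs.

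The existence of a map says little about this, because there is a map between any two trees that never terminate. To ensure that the implementation loses nothing, we ask that the map have a section, so that $\tq$ is a \emph{retract} of $\tp^{\otimes m}$. There are then economies of scale, even for fixed interfaces. The polynomial $2\yon^2$ is not a retract of $\yon^4+2\yon$, but its tensor square $4\yon^4$ is a retract of $\yon^{16}+4\yon^4+4\yon$. When interfaces evolve, the encoding of each signal also determines which interfaces will be available in every later round.

Our answer uses one operator on invariants of rooted trees. If $X_1,\dots,X_d$ are the subtrees at the children of the root of $X$, put
\[
(\Lambda H)(X)\coloneqq\log_2\sum_{i=1}^d 2^{H(X_i)}.
\]
The \emph{cascade entropies} are the invariants obtained from $0$ by applying $\Lambda$ and taking nonnegative linear combinations, finitely many times. Let $\tw$ be the constant tree on $2\yon^2$, a wire carrying one bit each way. For finite-state trees $\tp,\tq$ that never terminate, we prove the following.
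\begin{itemize}
\item The tree $\tq^{\otimes n}$ is a retract of $\tp^{\otimes n}\otimes\tw^{\otimes o(n)}$ iff $H(\tq)\le H(\tp)$ for all cascade entropies $H$, and then $O(\log n)$ wires suffice (Theorem~\ref{thm.main}).
\item Every invariant that is additive under $\otimes$ and monotone under retracts is a pointwise limit of cascade entropies (Corollary~\ref{cor.all}).
\item If some power of $\tp$ has $\tw$ as a retract, then $n$ copies of $\tq$ cost $Rn+O(\log n)$ copies of $\tp$, where $R=\sup_H H(\tq)/H(\tp)$ (Theorem~\ref{thm.rate}).
\item The rate $R$ is computable, but the question whether $R=1$ is undecidable (Theorem~\ref{thm.decide}).
\end{itemize}
Each cascade entropy sees only finitely many rounds, whereas a retraction must work forever with a fixed number of copies. Bridging this gap is the main step of the proof, and it is impossible without the finite-state hypothesis (Example~\ref{ex.infinite}).

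That conversion rates are governed by \emph{some} family of additive monotones is a general principle, developed by Strassen \cite{strassen} and Fritz \cite{fritz2017}; the work in each instance is to find the family. The closest instances we know concern other orders and have a bounded number of layers. One exponential average governs the stochastic order on random walks \cite{aubrun,fritz2020}, and Corollary~\ref{cor.fixed}, on fixed interfaces, is essentially a counting version of \cite{aubrun}. Mixtures of such averages appear in \cite{mu}. Rubboli, Haapasalo, and Tomamichel \cite{rubboli} characterize conditional entropies by exponential averages of mixtures of R\'enyi entropies, which is the two-layer pattern that cascade entropies iterate. Here there are infinitely many layers, and the overhead must not depend on their number. An unbounded horizon does occur in row-by-row constrained coding \cite{halevy,tal}, which concerns the case where the interface to be implemented is a bundle of wires. We allow both sides to evolve. A different link between polynomial functors and entropy is given in \cite{spivak2022}.

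\paragraph{Plan of the paper.} Section~\ref{sec.prelim} recalls polynomial trees and identifies their retracts. Section~\ref{sec.compare} introduces cascade entropies, proves the comparison theorem, and shows that it is sharp. Section~\ref{sec.rates} treats exchange rates and their computation.

\chapter{Preliminaries}\label{sec.prelim}

We recall what we need from \cite{spivak2026}, taking the universe there to be that of finite sets. All logarithms are to base $2$.

\section{Polynomial trees and their maps}

A \emph{polynomial tree} $\tp$ is given coinductively by a root polynomial $\sum_{i\in\tp(1)}\yon^{\tp[i]}$ and a child tree $\tp_{i,d}$ for each position (output) $i\in\tp(1)$ and direction (input) $d\in\tp[i]$. The \emph{constant tree} $\ol p$ has root $p$ and all children equal to $\ol p$.

A map $\varphi\colon\tp\to\tq$ consists coinductively of a function $\varphi_1\colon\tp(1)\to\tq(1)$, functions $\varphi^\sharp_i\colon\tq[\varphi_1i]\to\tp[i]$, and maps
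\[
\varphi_{i,e}\colon\tp_{i,\varphi^\sharp_ie}\to\tq_{\varphi_1i,e}\qquad(i\in\tp(1),\ e\in\tq[\varphi_1i]).
\]
One composes maps by composing these functions and the corresponding child maps. The tensor product $\tp\otimes\tq$ has positions $\tp(1)\times\tq(1)$, directions $\tp[i]\times\tq[j]$ at $(i,j)$, and children $\tp_{i,d}\otimes\tq_{j,e}$. Its unit is $\ol\yon$. The \emph{wire} is $\tw\coloneqq\ol{2\yon^2}$.

\begin{definition}
A polynomial tree is \emph{live} if all position and direction sets, at all of its nodes, are nonempty. It is \emph{finite-state} if it has only finitely many distinct subtrees.
\end{definition}

\begin{remark}
In a tensor product, the termination of one factor ends the interaction for all of them. So a cell that dies while its tissue carries on should pass to the inert interface $\ol\yon$ rather than to $\ol0$. With this convention, the differentiating cell of \cite{spivak2026} is live and finite-state.
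\end{remark}

\section{Retracts and embeddings}

In this section we translate retracts of live trees into combinatorics.

A \emph{shape} is a rooted tree, taken up to isomorphism, in which each node has a finite nonzero number of children. Write $[X_1,\dots,X_d]$ for the shape whose root has subtrees $X_1,\dots,X_d$ at its children. The product $[X_i]_i\otimes[Y_j]_j\coloneqq[X_i\otimes Y_j]_{i,j}$ has as nodes the pairs of nodes of equal depth. We write $X^n$ for its powers. Its unit is the ray $I=[I]$, and $B=[B,B]$ is the binary tree. We abbreviate $[X,\dots,X]$ with $d$ entries to $\br dX$, and $\br{d_1}\cdots\br{d_k}I$ to $\br{d_1,\dots,d_k}$.

Write $X\le Y$ if there is an \emph{embedding} of $X$ in $Y$, i.e.\ an injection on nodes preserving the root and the parent relation. This preorder is compatible with $\otimes$. We always have $I\le X$, and $X\le B^\ell$ if no node of $X$ has more than $2^\ell$ children.

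A live polynomial tree has a shape, in which each round occupies two levels:
\[
\sh(\tp)\coloneqq\big[\,[\sh(\tp_{i,d})]_{d\in\tp[i]}\,\big]_{i\in\tp(1)}.
\]
Then $\sh(\tp\otimes\tq)=\sh(\tp)\otimes\sh(\tq)$ and $\sh(\tw)=B$. Every shape comes from a live polynomial tree. That tree can be chosen finite-state exactly when the shape has finitely many subtrees up to isomorphism, in which case we call the shape finite-state too.

\begin{proposition}\label{prop.retract}
For live $\tp$ and $\tq$, the tree $\tq$ is a retract of $\tp$ in $\polytree$ iff $\sh(\tq)\le\sh(\tp)$.
\end{proposition}

\begin{proof}
Suppose $\sigma\colon\tq\to\tp$ and $\rho\colon\tp\to\tq$ satisfy $\rho\circ\sigma=\mathrm{id}$. Then $\sigma_1$ is injective. For $j=\sigma_1i$ we have $\sigma_i^\sharp\circ\rho_j^\sharp=\mathrm{id}$, so $\rho^\sharp_j\colon\tq[i]\to\tp[j]$ is injective. For $e=\rho_j^\sharp d$ we have $\rho_{j,d}\circ\sigma_{i,e}=\mathrm{id}$, so $\tq_{i,d}$ is a retract of $\tp_{j,e}$. Repeating at the children builds an embedding.

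For the converse, note that a live tree has a map from $\ol\yon$, given by choosing positions, and a map to $\ol\yon$, given by choosing directions. So there is a map between any two live trees. An embedding supplies injections $i\mapsto j$ on positions and $d\mapsto e$ on directions, along with embeddings $\sh(\tq_{i,d})\le\sh(\tp_{j,e})$. Take the injections as $\sigma_1$ and $\rho_j^\sharp$. Their domains are nonempty, so they have left inverses $\rho_1$ and $\sigma_i^\sharp$. Define $\sigma_{i,e}$ and $\rho_{j,d}$ coinductively on the matched children, and choose all remaining data arbitrarily. The composite $\rho\circ\sigma$ involves only matched data, and is the identity at every depth.
\end{proof}

\chapter{Cascade entropies and the comparison theorem}\label{sec.compare}

We now construct a family of obstructions to embedding, and show that for large populations there are no others.

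\section{Cascade entropies}

In this section we define the invariants and compute the first few.

\begin{definition}
An \emph{entropy} is a real-valued function $H$ on shapes such that $H(X\otimes Y)=H(X)+H(Y)$, and $H(X)\le H(Y)$ whenever $X\le Y$. For a live tree we write $H(\tp)\coloneqq H(\sh\tp)$.
\end{definition}

Any entropy satisfies $H(I)=0$ and hence $H\ge0$. If $H$ is an entropy, so is
\[
(\Lambda H)[X_1,\dots,X_d]\coloneqq\log\sum_i2^{H(X_i)}.
\]
Indeed, the sum for $X\otimes Y$ factors, and an embedding $X\le Y$ bounds the terms for $X$ by distinct terms for $Y$. Note that $\Lambda H(\br dX)=\log d+H(X)$.

\begin{definition}
Let $\casc_0\coloneqq\{0\}$, and let $\casc_{k+1}$ consist of the finite sums $\sum_j\lambda_j\Lambda H_j$ with $\lambda_j\ge0$ and $H_j\in\casc_k$. The \emph{cascade entropies} are the elements of the increasing union $\casc\coloneqq\bigcup_k\casc_k$.
\end{definition}

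Thus $\casc$ is the least convex cone containing $0$ and closed under $\Lambda$. To prove a family of homogeneous linear inequalities for all $H\in\casc$, it is enough to show that $\Lambda H$ satisfies the family whenever $H$ does. We call this \emph{cascade induction}.

\begin{example}[Counting and Dirichlet series]
The entropy $\Lambda^k0$ is the logarithm of the number of nodes at depth $k$. For $s\ge0$, the entropy $Z_s\coloneqq\Lambda(s\Lambda0)$ is given by the Dirichlet series of the root polynomial:
\[
Z_s(\tp)=\log\sum_{i\in\tp(1)}|\tp[i]|^s.
\]
\end{example}

\begin{example}[Sums are needed]
The entropies $\lambda_1\Lambda(\lambda_2\Lambda(\cdots\Lambda0))$, built without sums, do not detect all obstructions. Let $U=[\br2,I]$, $V=\br3$, and $W=\br{1,3}$, and compare $T=[U]$ with $S=[V,W]$. On these two shapes, an entropy built without sums agrees with some $\lambda_1\Lambda(\lambda_2Z_s)$. The values of $2^{Z_s}$ on $U,V,W$ are $2^s+1$, $3$, and $3^s$. Since $2^s+1\le\max(3,3^s)$, each such entropy has $H(T)\le H(S)$. But for $H=\Lambda(8Z_0+2Z_4)$,
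\[
2^{H(T)}=2^8\cdot17^2=73984>65610=3^{10}+3^8=2^{H(S)}.
\]
\end{example}

\section{Populations and their moves}

In this section we solve the problem for one step, treating the copies of an interface as infinitely divisible.

By a \emph{graph} we mean a finite directed multigraph $\src,\tgt\colon E\to Q$ with an edge out of every vertex. The finite walks starting at $v\in Q$ form a shape $X_v$, and any finitely many finite-state shapes arise in this way from a single graph. We identify vertices and edges with basis vectors, and extend $\src$ and $\tgt$ to linear maps $\rr^E\to\rr^Q$.

\begin{definition}
A \emph{population} is a vector $a\in\rr_{\ge0}^Q$. Put $|a|\coloneqq\sum_va(v)$ and $H(a)\coloneqq\sum_va(v)H(X_v)$, and write $a\preceq b$ if $H(a)\le H(b)$ for all $H\in\casc$. A \emph{move} from $a$ is a vector $x\in\rr_{\ge0}^E$ with $\src x=a$. Its \emph{information} is
\[
h(x)\coloneqq\sum_{v\in Q}a(v)\log a(v)-\sum_{e\in E}x(e)\log x(e),
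\]
where $0\log0=0$.
\end{definition}

Equivalently, $h(x)$ is the sum over $v$ of $a(v)$ times the Shannon entropy of the distribution that $x$ induces on the edges out of $v$. The moves from $a$ form a nonempty compact convex set, on which $h$ is continuous and concave. Gibbs' inequality says that $\log\sum_i2^{t_i}$ is the maximum of $\sum_i\pi_i(t_i-\log\pi_i)$ over probability vectors $\pi$, attained at $\pi_i\propto2^{t_i}$. Applying it at each vertex gives
\begin{equation}\label{eqn.gibbs}
\Lambda H(a)=\max_{\src x=a}\big(h(x)+H(\tgt x)\big).
\end{equation}

\begin{lemma}[Reply]\label{lem.reply}
If $a\preceq b$ and $x$ is a move from $a$, then there is a move $x'$ from $b$ with $h(x)\le h(x')$ and $\tgt x\preceq\tgt x'$.
\end{lemma}

\begin{proof}
By compactness it suffices to treat finitely many $H_1,\dots,H_m\in\casc$ at a time. On moves from $b$, define continuous concave functions
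\[
f_0(x')\coloneqq h(x')-h(x),\qquad f_i(x')\coloneqq H_i(\tgt x')-H_i(\tgt x)\quad(1\le i\le m).
\]
Suppose no $x'$ makes them all nonnegative. Then the closed convex set
\[
\{t\in\rr^{m+1}\mid\text{some $x'$ has $t_i\le f_i(x')$ for all $i$}\}
\]
misses the origin. Separating the two gives $\lambda_0,\dots,\lambda_m$ with $\max_{x'}\sum_i\lambda_if_i(x')<0$, and $\lambda_i\ge0$ because the set is downward closed. Since $f_0$ is bounded, we may increase $\lambda_0$ slightly and then rescale so that $\lambda_0=1$. For $H\coloneqq\sum_{i\ge1}\lambda_iH_i$, equation \eqref{eqn.gibbs} now gives
\[
\Lambda H(b)<h(x)+H(\tgt x)\le\Lambda H(a).
\]
As $\Lambda H\in\casc$, this contradicts $a\preceq b$.
\end{proof}

\section{Rounding for all time}

In this section we replace divisible populations by whole copies, which we picture as tokens on the graph.

A \emph{trajectory} from $b$ is a sequence of moves $x_0,x_1,\dots$ with $\src x_0=b$ and $\src x_{k+1}=\tgt x_k$. Rounding each move separately would let errors accumulate, and a token sent along the wrong edge may never be able to return. We therefore round cumulative flows, as is done in chairman assignment \cite{tijdeman} and quasirandom load balancing \cite{friedrich}. Our tokens cannot stand still, so those not currently needed are kept circulating on closed walks.

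\begin{lemma}[Rounding]\label{lem.round}
For every graph there are $u\in\nn^Q$ and $c\ge0$ with the following property. To each trajectory $(x_k)$ from any $b\in\nn^Q$ one can assign an integer trajectory $(z_k)$ from $b+u$, such that $z_k$ depends only on $x_0,\dots,x_k$, and
\[
|z_k(e)-x_k(e)|\le c\qquad\text{for all $k\in\nn$ and $e\in E$.}
\]
\end{lemma}

\begin{proof}
Call a vertex \emph{cyclic} if it lies on a closed walk of positive length. Choose $L\ge1$ such that each cyclic $v$ starts a closed walk $\gamma_v^0,\dots,\gamma_v^{L-1}$ of exactly $L$ edges. For a sequence $(s_k)$ vanishing at negative indices, write $\hat s_k\coloneqq s_k+s_{k-L}+s_{k-2L}+\cdots$, so that $s_k=\hat s_k-\hat s_{k-L}$.

Let $D$ be the largest out-degree. Put $c_e\coloneqq1$ if $\src e$ is cyclic. The other vertices span an acyclic graph, so for them we may define recursively
\[
c_v\coloneqq\sum_{\tgt e=v}c_e,\qquad c_e\coloneqq D(c_v+1)\quad\text{when }\src e=v.
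\]

\emph{Working tokens.} We construct $w_k\in\nn^E$ by induction on $k\ge0$. Define the \emph{arrivals} by $\alpha_0\coloneqq b$ and $\alpha_k\coloneqq\tgt w_{k-1}$ for $k\ge1$, and the \emph{error} by $\Delta_k\coloneqq\hat w_k-\hat x_k$. All these sequences are zero at negative indices. Since $(x_k)$ is a trajectory from $b$,
\begin{equation}\label{eqn.arrivals}
\hat\alpha_k-\src\hat x_k=\tgt\Delta_{k-1}.
\end{equation}
We maintain $|\Delta_k(e)|\le c_e$ for every edge. At each noncyclic $v$ we also maintain $(\src w_k)(v)=\alpha_k(v)$, and $\Delta_k(e)\le c_v+1$ for the edges $e$ out of $v$.

If $\src e$ is cyclic, put $w_k(e)\coloneqq\lfloor\hat x_k(e)\rfloor-\lfloor\hat x_{k-L}(e)\rfloor\ge0$. Then $\hat w_k(e)=\lfloor\hat x_k(e)\rfloor$, as required.

If $v$ is noncyclic, then \eqref{eqn.arrivals} is at most $c_v$ in absolute value at $v$. Give each edge $e$ out of $v$ a counter, starting at $\hat w_{k-L}(e)$. Hand out the $\alpha_k(v)$ arriving tokens one at a time, each to the first edge whose counter is less than $\hat x_k(e)+c_v$, and increment that counter. Such an edge exists: while a token remains, the counters sum to less than $\hat\alpha_k(v)\le(\src\hat x_k)(v)+c_v$. Let $w_k(e)$ be the number of tokens given to $e$.

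An edge that receives a token ends with $\Delta_k(e)\le c_v+1$, and one that receives none has $\Delta_k(e)\le\Delta_{k-L}(e)\le c_v+1$. The errors on the edges out of $v$ sum to $\hat\alpha_k(v)-(\src\hat x_k)(v)\ge-c_v$. So each is at least $-c_v-(D-1)(c_v+1)\ge-c_e$, which completes the induction.

\emph{Idle tokens.} Let $M\coloneqq2\sum_ec_e$. For cyclic $v$ and any integer $k$, put
\[
r_k(v)\coloneqq M+\hat\alpha_k(v)-(\src\hat w_k)(v)=M+(\tgt\Delta_{k-1}-\src\Delta_k)(v).
\]
This is an integer between $0$ and $2M$, and it equals $M$ for $k<0$. At time $k$ we send $r_k(v)$ tokens around $\gamma_v$. That is, we set
\[
g_k\coloneqq\sum_{v\text{ cyclic}}\ \sum_{j=0}^{L-1}r_{k-j}(v)\,\gamma_v^j,\qquad z_k\coloneqq w_k+g_k,\qquad u\coloneqq\tgt g_{-1}.
\]
The vector $u$ does not depend on $b$ or on the trajectory. For $k\ge0$, telescoping along each closed walk gives
\[
\src g_k-\tgt g_{k-1}=\sum_{v\text{ cyclic}}\big(r_k(v)-r_{k-L}(v)\big)\,v=\alpha_k-\src w_k,
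\]
where the last step uses that $\alpha_k-\src w_k$ vanishes at noncyclic vertices. Hence $\src z_k=\alpha_k+\tgt g_{k-1}$, which is $b+u$ for $k=0$ and $\tgt z_{k-1}$ for $k\ge1$. Finally, $z_k-x_k=\Delta_k-\Delta_{k-L}+g_k$ has entries of absolute value at most $c\coloneqq M+2ML|Q|$.
\end{proof}

\section{The comparison theorem}

In this section we combine the two lemmas with a count of types.

For $a\in\nn^Q$, put $X^a\coloneqq\bigotimes_vX_v^{a(v)}$. A node of $X^a$ is a tuple of $|a|$ walks of equal length, and counting their endpoints gives the population of the node. A child of the node extends each walk by an edge. Counting these edges gives an integer move $x$ from that population, the \emph{type} of the child, and the child has population $\tgt x$. There are at most $(|a|+1)^{|E|}$ types. For each integer move $x$ from the population, the number of children of type $x$ is a product of multinomial coefficients, and the standard estimate \cite[Theorem 11.1.3]{cover} gives
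\begin{equation}\label{eqn.types}
(|a|+1)^{-|E|}\,2^{h(x)}\le\#\{\text{children of type }x\}\le2^{h(x)}.
\end{equation}

\begin{proposition}\label{prop.embed}
For every graph there is a constant $C$ such that, whenever $a,b\in\nn^Q$ satisfy $a\preceq b$, we have $X^a\le X^b\otimes B^\ell$ for some $\ell\le C\log(|a|+|b|+2)$.
\end{proposition}

\begin{proof}
Take $u$ and $c$ from Lemma~\ref{lem.round}, and put $N\coloneqq|a|+|b|+|u|+2$. Implied constants will depend only on the graph. The function $t\log t$ varies by $O(\log N)$ on any subinterval of $[0,N]$ of length at most $c|E|$. So there is an integer $\kappa=O(\log N)$ such that $|h(z)-h(x')|\le\kappa$ for any two moves $z,x'$ of total mass at most $N$ whose entries differ by at most $c$. Choose $m=O(\log N)$ with $2^m\ge N^{2|E|}2^\kappa$. We will embed $X^a$ in $X^{b+u}\otimes B^m$. This suffices, since $X^u$ embeds in a fixed power of $B$.

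\emph{Choosing types.} Fix a choice of reply for every instance of Lemma~\ref{lem.reply}. The path to a node $\nu$ of depth $k$ in $X^a$ has a sequence of types $x_0,\dots,x_{k-1}$. Starting from $a\preceq b$, successive replies form a trajectory $x'_0,\dots,x'_{k-1}$ from $b$, with $h(x_j)\le h(x'_j)$ and $\tgt x_j\preceq\tgt x'_j$. Round it to $z_0,\dots,z_{k-1}$. Passing to a child of $\nu$ extends these sequences without changing their earlier terms.

\emph{Choosing nodes.} We define the embedding by induction on depth, sending $\nu$ to a pair $(\nu',\beta)$ in which the path to $\nu'$ has types $z_0,\dots,z_{k-1}$. Suppose this has been done for $\nu$. For each of the at most $N^{|E|}$ types $x_k$ of children of $\nu$, reserve a separate block of $N^{|E|}2^\kappa$ children of $\beta$. The type $x_k$ determines $x'_k$ and then $z_k$, an integer move from the population of $\nu'$. By \eqref{eqn.types}, the number of pairs consisting of a child of $\nu'$ of type $z_k$ and a member of the reserved block is at least
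\[
2^{h(z_k)+\kappa}\ge2^{h(x'_k)}\ge2^{h(x_k)}.
\]
So the children of $\nu$ of type $x_k$ can be sent injectively to such pairs. Children of different types go to different blocks, and the induction continues.
\end{proof}

\begin{theorem}\label{thm.main}
For live finite-state polynomial trees $\tp$ and $\tq$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $H(\tq)\le H(\tp)$ for every cascade entropy $H$.
\item There are $\ell_n=O(\log n)$ such that $\tq^{\otimes n}$ is a retract of $\tp^{\otimes n}\otimes\tw^{\otimes\ell_n}$ for all $n$.
\item For every $\epsilon>0$ there are $n\ge1$ and $\ell\le\epsilon n$ such that $\tq^{\otimes n}$ is a retract of $\tp^{\otimes n}\otimes\tw^{\otimes\ell}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop.retract} we may work with shapes. Choose a graph with $X_v=\sh\tq$ and $X_{v'}=\sh\tp$. Given (i), Proposition~\ref{prop.embed} applied to $nv\preceq nv'$ gives (ii), which implies (iii). Given (iii), every entropy satisfies $H(\tq)\le H(\tp)+\epsilon H(\tw)$ for all $\epsilon>0$, whence (i).
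\end{proof}

\begin{corollary}\label{cor.all}
A real-valued function $F$ on live finite-state polynomial trees is additive under $\otimes$ and monotone under retracts iff it is a pointwise limit of cascade entropies.
\end{corollary}

\begin{proof}
Both properties pass to limits. Conversely, such an $F$ depends only on shapes, by Proposition~\ref{prop.retract}. Fix a graph, and let $K\subseteq\rr_{\ge0}^Q$ be the closure of the cone of vectors $(H(X_v))_v$ with $H\in\casc$. Suppose $f\coloneqq(F(X_v))_v$ is not in $K$. Then some $t\in\rr^Q$ pairs nonnegatively with all of $K$ and negatively with $f$. Increasing the entries of $t$ slightly preserves both properties, so after rescaling we may assume $t=b-a$ with $a,b\in\nn^Q$. Now $a\preceq b$ and $F(X^a)>F(X^b)$. But Proposition~\ref{prop.embed} gives $nF(X^a)\le nF(X^b)+O(\log n)$, a contradiction.

So $F$ can be approximated on any finite set of finite-state shapes. There are only countably many such shapes, so a single sequence converges on all of them.
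\end{proof}

For interfaces that do not evolve, one parameter is enough.

\begin{corollary}\label{cor.fixed}
For live constant trees $\ol p$ and $\ol q$, the conditions of Theorem~\ref{thm.main} hold iff $\sum_j|q[j]|^s\le\sum_i|p[i]|^s$ for all $s\ge0$.
\end{corollary}

\begin{proof}
The shape $P$ of a live constant tree $\ol p$ satisfies $P=[\br{d_i}P]_i$, where $d_i=|p[i]|$. For $H=\sum_j\lambda_j\Lambda H_j$, put $s\coloneqq\sum_j\lambda_j$ and $H'\coloneqq\sum_j\lambda_jH_j$. Then $H(\br dP)=s\log d+H'(P)$, so $\Lambda H(P)=Z_s(P)+H'(P)$. By induction on $k$, the restriction of any element of $\casc_k$ to constant trees is a nonnegative combination of the $Z_s$, which are themselves cascade entropies.
\end{proof}

The next two examples show that the logarithm in Theorem~\ref{thm.main} cannot be improved, and that the finite-state hypothesis cannot be weakened to a bound on arities.

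\begin{example}[Logarithmically many wires]
Let $T=\br{2,2,2}$ and $S=[\br{4,1},\br{1,4}]$. Since $\br{4,1}\otimes\br{1,4}=\br{2,2}^2$, the inequality of arithmetic and geometric means gives $\Lambda H(T)\le\Lambda H(S)$ for every entropy $H$. So condition (i) holds.

Suppose $T^n\le S^n\otimes B^\ell$. The root of $T^n$ has $2^n$ children of shape $\br{2^n,2^n}$. Each must go to a child of shape $\br{4^j,4^{n-j}}\otimes B^\ell$ with $|2j-n|\le\ell$. There are at most $\ell+1$ such $j$, and each accounts for $2^\ell\binom nj\le2^{\ell+n}/\sqrt n$ children. Hence $2^\ell(\ell+1)\ge\sqrt n$, and $\ell\ge(\frac12-o(1))\log n$.
\end{example}

\begin{example}[Infinitely many states]\label{ex.infinite}
Choose sets $A_k\subseteq\{0,1\}^{k+1}$ of density at most $\frac12$ as follows. Enumerate the pairs $(m,A)$ with $A\subseteq\{0,1\}^m$ of density at most $\frac12$, assign a different $k\ge m$ to each, and let $A_k$ consist of the words with a prefix in $A$. Let the remaining $A_k$ be empty.

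Define a shape $S$ in which each node of even depth has two children, labeled $0$ and $1$. A node of depth $2k+1$ has one child if the word of labels leading to it lies in $A_k$, and four otherwise. The subtree at a node depends only on its depth and its word. Let $H_j$ be the mean of $H$ on the subtrees at depth $j$, taken uniformly over words. Then $(\Lambda H)_j\ge1+H_{j+1}$, by the inequality of means for even $j$ and by the density bound for odd $j$. Cascade induction gives $H_j\ge H(B)$ for all $j$. In particular $H(B)\le H(S)$ for all $H\in\casc$.

Now suppose $B^n\le S^n\otimes B^\ell$. Take $m$ with $2^m\ge2n$, and a node of depth $2m$ in the image. The words of its $n$ components in $S$ form a set $A$ of density at most $\frac12$. For the $k$ assigned to $(m,A)$, every descendant of this node at depth $2k+1$ has just $2^\ell$ children. One of these descendants is in the image, so $\ell\ge n$. Thus every cascade entropy rates $S$ at least as highly as a wire, yet $n$ copies of $S$ do not save a single wire.
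\end{example}

\chapter{Exchange rates}\label{sec.rates}

When copies of $\tp$ can supply the auxiliary wires themselves, the comparison theorem determines the price of $\tq$ in units of $\tp$. All polynomial trees from here on are live and finite-state.

\section{The rate formula}

In this section we derive the formula and apply it to the transceiver from the introduction.

\begin{definition}
A tree $\tp$ is \emph{universal} if $\tw$ is a retract of some $\tp^{\otimes k}$. In that case every $\tq$ is a retract of a power of $\tp$, and we write $m_n(\tq,\tp)$ for the least $m$ such that $\tq^{\otimes n}$ is a retract of $\tp^{\otimes m}$.
\end{definition}

For instance, $\tp$ is universal if all of its position and direction sets have at least two elements.

\begin{theorem}\label{thm.rate}
Let $\tp$ be universal, and put
\[
R=R(\tq,\tp)\coloneqq\sup\left\{\frac{H(\tq)}{H(\tp)}\;\middle|\;H\in\casc,\ H(\tp)>0\right\}.
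\]
Then $R$ is finite, and $Rn\le m_n(\tq,\tp)\le Rn+O(\log n)$.
\end{theorem}

\begin{proof}
Universality gives $\Lambda0(\tp)>0$, so the supremum is over a nonempty set. Every entropy satisfies $nH(\tq)\le m_nH(\tp)$. This proves finiteness and the lower bound, and shows that $H(\tq)\le RH(\tp)$ even when $H(\tp)=0$. By Propositions~\ref{prop.embed} and~\ref{prop.retract}, $\tq^{\otimes n}$ is therefore a retract of $\tp^{\otimes\lceil Rn\rceil}\otimes\tw^{\otimes\ell}$ with $\ell=O(\log n)$. Each wire can be replaced by a fixed number of copies of $\tp$.
\end{proof}

In particular, if $R<1$ then $\tq^{\otimes n}$ is a retract of $\tp^{\otimes n}$ for all large $n$.

\begin{example}[Transceivers]\label{ex.transceiver}
Let $\tp$ have root $2\yon^2$ and let $\tp'$ have root $\yon^2$. In both, input $0$ leads to $\tp$ and input $1$ leads to $\tp'$. The corresponding graph has vertices $A$ (active), $M$ (mute), and $J$ (listening), with two edges $A\to J$ and one edge each $M\to J$, $J\to A$, and $J\to M$. Add a vertex $B$ with two loops for the wire. As noted in the introduction, $\tw$ is a retract of $\tp^{\otimes2}$.

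Let $\eta$ be the binary entropy function, and let $c\approx0.7729$ be the positive solution of $\eta(c)=c$. We claim that
\[
R(\tw,\tp)=1/c\approx1.294.
\]
For the lower bound, start from $B\preceq R\cdot A$ and apply Lemma~\ref{lem.reply} three times to the even split at $B$, which has information $1$. The first reply leads to $R\cdot J$. If the second sends a fraction $\theta$ to $A$, then it has information $R\eta(\theta)$, and the third has information at most $R\theta$. Hence $1\le R\min(\eta(\theta),\theta)\le Rc$.

For the upper bound, let $b\coloneqq cA+(1-c)M$. There are moves of information at least $c$ from $A$ to $J$, from $J$ to $b$, and from $b$ to $J$. By \eqref{eqn.gibbs} and cascade induction, $H(A)$, $H(J)$, and $H(b)$ are all at least $cH(B)$.

Counting histories gives the wrong answer here. Their number triples in each round for $\tp$ and quadruples for $\tw$, which yields only $R\ge\log4/\log3\approx1.262$.\footnote{The constant $c$ is familiar as the capacity of a noiseless binary half-duplex relay; see \cite{lutz}.}
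\end{example}

\begin{remark}
Universality cannot be dropped. Let $T=[T,I,I]$, $S=[S,I]$, and $r=\log3$. Since $t^r+2\le(t+1)^r$ for $t\ge1$, cascade induction gives $H(T)\le rH(S)$. Nevertheless $T^n\le S^m$ forces $m\ge2n$, by induction on $n$. Indeed, the root of $T^n$ has $2n+1$ children in which at most one factor has become $I$, and the root of $S^m$ has $m+1$. So an embedding with $m<2n$ would give $T^{n-1}\le S^{m-j}$ for some $j\ge2$, contrary to the inductive hypothesis.
\end{remark}

\section{Computing the rate}

In this section we show that exchange rates can be approximated but not compared exactly. Trees are given as input by finite graphs.

A \emph{coin automaton} consists of a finite set $K$ of states, some of them accepting, a nonaccepting start state $s_0$, and a function $\delta\colon K\times\{1,2\}\times\{0,1\}\to K$. On reading a letter $\sigma\in\{1,2\}$ in state $s$, it tosses a fair coin $\omega$ and passes to $\delta(s,\sigma,\omega)$. We use the following form of the emptiness theorem for probabilistic automata, which goes back to Nasu and Honda and to Condon and Lipton.

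\begin{proposition}[{\cite[Theorem 1]{rote}}]\label{prop.pfa}
It is undecidable whether a given coin automaton accepts some word with probability greater than $\frac12$.
\end{proposition}

Blondel and Tsitsiklis \cite{blondel} used the emptiness problem to show that comparing a joint spectral radius with $1$ is undecidable. Our trees carry no probabilities, but a population that has no information to spare is forced to split evenly, and so behaves as if it were tossing coins.

\begin{theorem}\label{thm.decide}
There is an algorithm that, given $\tq$, a universal $\tp$, and a rational $\epsilon>0$, computes $R(\tq,\tp)$ to within $\epsilon$. No algorithm decides, given $\tq$ and a universal $\tp$, whether $R(\tq,\tp)=1$. The conditions of Theorem~\ref{thm.main} are also undecidable.
\end{theorem}

\begin{proof}
\emph{Approximation.} On the vertices of a graph, $X_v\le X_{v'}$ is the largest relation such that, for each related pair, some injection from the edges out of $v$ to the edges out of $v'$ matches related targets. It can be computed by repeatedly deleting pairs that fail this test. So the numbers $m_n/n$ are computable, and by Theorem~\ref{thm.rate} they are upper bounds converging to $R$.

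For lower bounds, enumerate the nonzero cascade entropies with rational coefficients. Each has $H(\tp)>0$, because $\Lambda H'(\tp)\ge\Lambda0(\tp)>0$ for all $H'$. The ratios $H(\tq)/H(\tp)$ are uniformly computable reals, and their supremum is $R$ by continuity in the coefficients. Run both enumerations until the bounds are within $\epsilon$.

\emph{The reduction.} Given a coin automaton, add a stop letter $3$ with $\delta(s,3,\omega)\coloneqq s$. For a distribution $\mu$ on $K$, write $\mu\sigma$ for the distribution after reading $\sigma$. Call $\mu$ \emph{safe} if, starting from $\mu$, every word (including the empty one) is accepted with probability at most $\frac12$. If $\mu$ is safe, so is each $\mu\sigma$.

Take \emph{control vertices} $o$, $f$, and $v_{\sigma j}$ for $\sigma,j\in\{1,2,3\}$, arranged in three branches
\[
o\to v_{\sigma1}\to v_{\sigma2}\to v_{\sigma3}\to
\begin{cases}o&\text{if }\sigma\in\{1,2\},\\ f&\text{if }\sigma=3.\end{cases}
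\]
Each arrow out of $o$ stands for two edges, labeled by $\omega\in\{0,1\}$. The arrow out of $v_{\sigma j}$ stands for two edges if $j=\sigma$, and for one otherwise.

Next, take a vertex $(\tau,s)$ for each control vertex $\tau$ and each $s\in K$. For each edge $\tau\to\tau'$, add an edge $(\tau,s)\to(\tau',s')$, where $s'=\delta(s,\sigma,\omega)$ if the edge is $o\to v_{\sigma1}$ with label $\omega$, and $s'=s$ otherwise. Finally add a vertex with a single loop. It receives two edges from $f$, one from $(f,s)$ when $s$ is accepting, and four from $(f,s)$ when $s$ is not.

Write $(\tau,\mu)$ for the population $\sum_s\mu(s)(\tau,s)$. For every entropy $H$,
\begin{equation}\label{eqn.final}
\Lambda H(f)=1,\qquad\Lambda H(f,\mu)=2\,\mu(\text{nonaccepting states}).
\end{equation}
We claim that $o\preceq(o,\mu)$ iff $\mu$ is safe.

\emph{Safety is sufficient.} We prove by cascade induction that $H(\tau)\le H(\tau,\mu)$ for all control vertices $\tau$ and all safe $\mu$. Assume these inequalities for $H$. For $\tau=f$, the inequality for $\Lambda H$ follows from \eqref{eqn.final}. For $\tau=v_{\sigma j}$, each side is the logarithm of the out-degree plus the value of $H$ at the next vertex of the branch.

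For $\tau=o$, the maximum in \eqref{eqn.gibbs} is attained by a move that gives some mass $\pi_\sigma$ to branch $\sigma$ and divides it evenly between the two edges. Using the same proportions at each $(o,s)$ gives a move from $(o,\mu)$ with the same information and with target $\sum_\sigma\pi_\sigma(v_{\sigma1},\mu\sigma)$. Each $\mu\sigma$ is safe, so $\Lambda H(o)\le\Lambda H(o,\mu)$.

\emph{Safety is necessary.} Suppose $o\preceq(o,\mu)$, and fix $\sigma$. Move the population $o$ four steps along branch $\sigma$, splitting evenly between parallel edges, and reply using Lemma~\ref{lem.reply}. The move out of $v_{\sigma\sigma}$ has information $1$. At that moment the replying population has mass $1$ and lies on vertices $(v_{\sigma'\sigma},s)$. These have two outgoing edges if $\sigma'=\sigma$ and one otherwise, so the whole population must have entered branch $\sigma$.

The first reply therefore uses only two edges out of each $(o,s)$. Its information is at least $1$, so it splits evenly between them. After the four steps we thus have $o\preceq(o,\mu\sigma)$ if $\sigma\ne3$, and $f\preceq(f,\mu)$ if $\sigma=3$. Following any word and then the stop letter, we see from \eqref{eqn.final} that the word is accepted with probability at most $\frac12$. This proves the claim.

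\emph{Conclusion.} Let $\tq$ and $\tp$ have shapes $X_o\otimes B$ and $X_{(o,s_0)}\otimes B$. Then $\tp$ is universal, and $R\ge1$ because both roots have twelve positions. So $R=1$ iff condition (i) of Theorem~\ref{thm.main} holds, iff $o\preceq(o,s_0)$, iff no word is accepted with probability greater than $\frac12$. Now apply Proposition~\ref{prop.pfa}.
\end{proof}

\begin{remark}[Trees that terminate]
We have not treated trees with empty position or direction sets. For these, an embedding of the underlying rooted trees need not give a retract. For instance, the rooted tree of $\ol1$ embeds in that of $\ol\yon$, although there is no map $\ol1\to\ol\yon$. A comparison theorem for such trees would also have to record which party can force the interaction to end, and how soon. We leave this case open.
\end{remark}

\end{document}
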